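# The Limit of Mixtures of Normals Estimated by k-Harmonic Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordani and Kohn (2008) obtain proposals for an adaptive independent Metropolis-Hastings sampler by turning the output of k-harmonic means clustering into a mixture of normals. We ask what this mixture converges to as the number of components grows. The limit is usually not the target $\pi$, and its form depends on the dimension $d$ and the exponent $p$ of the algorithm. For $p\ge d$ it is a tempered density, proportional to $\pi^{(d+2)/(d+p)}$. We prove this exactly when $p=d$ or $d=1$, and up to a factor bounded independently of the target otherwise. For $d-2<p<d$ the limit has compact support even if the target is normal, and we identify it through a variational problem. For $p<d-2$ the components do not shrink. We also give conditions under which the global optimum is a single normal, however many components are allowed.

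## 1 Introduction

An independent Metropolis-Hastings sampler works well when its proposal is close to the target. Mixtures of normals are a natural choice because they are dense among all densities. However, a sampler only uses the mixtures that its estimator returns. Giordani and Kohn (2008) found the EM algorithm unreliable on samples containing rejections, and replaced it by the k-harmonic means algorithm of Zhang (2001); see also Hamerly and Elkan (2002). They compute the component probabilities and covariance matrices from the algorithm's own membership and weight functions, and accept some loss of fit in exchange for speed. Our article asks whether adding components removes this loss and, if it does not, what is being estimated.

Two literatures are relevant. The first is on clustering. The optimal k-means centers have limiting density proportional to $\pi^{d/(d+2)}$ (Gersho 1979; Zador 1982; Graf and Luschgy 2000). This distortion is harmless for a mixture because the cell probabilities undo it. For fuzzy c-means, whose standard version has the same objective as k-harmonic means with $p=2$, Yu, Cheng and Huang (2004) determine when placing all centers at the mean is locally stable. Winkler, Klawonn and Kruse (2011) document this collapse in high dimensions.

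The second literature is on Riesz polarization, where points are placed to maximize the minimum of $\sum_i|x-c_i|^{-p}$ over a set. The thresholds $p=d$ and $p=d-2$ are familiar there; see Erdélyi and Saff (2013), Borodachov et al. (2018) and Hardin, Petrache and Saff (2019).

These results concern the optimal value and the locations of the centers. The limiting distribution of the centers is not enough for our question. When $d-2<p\le d$, the probability given to a component is determined within a distance $o(k^{-1/d})$ of its center, and it would change if the centers came in close pairs. Our main task is to show that optimal centers are isolated on this scale. We use a maximum principle when $p<d$ and a second order expansion of the objective when $p=d$. In one dimension we show that optimal centers are locally equally spaced for every $p\ge2$. We know of no earlier limit theorem for the fitted mixture.

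## 2 The k-harmonic means mixture

Let $\pi$ be a density on $\mathbb R^d$, fix $p\ge2$, and write $K(x)=|x|^{-p}$. For centers $c_1,\dots,c_k$, which may coincide, let $K_i(x)=K(x-c_i)$ and $S=\sum_iK_i$. Then $k/S(x)$ is the harmonic mean of the $|x-c_i|^p$, and the algorithm seeks to minimize
$$F=\int\frac{\pi(x)}{S(x)}\,dx. \tag{1}$$
Its membership and weight functions are
$$m_i(x)=\frac{|x-c_i|^{-p-2}}{\sum_j|x-c_j|^{-p-2}},\qquad w(x)=\frac{\sum_j|x-c_j|^{-p-2}}{S(x)^2}.$$
With $\phi$ the normal density, the fitted mixture is
$$g_k(x)=\sum_{i=1}^k\frac{W_i}{W}\,\phi(x;c_i,V_i), \tag{2}$$
where
$$W_i=\int\pi m_iw,\qquad W=\sum_iW_i,\qquad V_i=\frac1{W_i}\int\pi m_iw\,(x-c_i)(x-c_i)'\,dx .$$

These are the formulas in appendix 1 of Giordani and Kohn (2008), with expectations in place of sample averages. That appendix uses one letter for both the exponent and the number of clusters. We keep them separate, as Hamerly and Elkan do. A fixed Mahalanobis distance reduces to the Euclidean one by a linear change of variables.

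Throughout, the centers are any global minimizer of (1), and $\mu_k=k^{-1}\sum_i\delta_{c_i}$. Hence none of the effects below is due to sampling error or to local minima. We consider two classes of targets.

**(T1)** $\pi$ is positive and Lipschitz on a compact convex set $\mathcal Z$ with nonempty interior, and is zero elsewhere.

**(T2)** $\pi$ is positive and continuous on $\mathcal Z=\mathbb R^d$, and $(1+|x|)^{2p}\pi(x)$ is bounded and integrable.

## 3 Some theory for mixtures with many components

The results in this section are proved in Appendix 2. Limits are taken as $k\to\infty$, and $\Rightarrow$ denotes weak convergence.

**Theorem 1.** *Suppose that $p\ge d$ and (T1) holds. Let $\pi^\star$ be the density proportional to $\pi^{(d+2)/(d+p)}$.*

*(a) If $p=d$ or $d=1$, then $g_k\Rightarrow\pi^\star$.*

*(b) If $p>d\ge2$, then $(g_k)$ is tight and every limit point has a density between $\pi^\star/C$ and $C\pi^\star$, where $C$ depends only on $p$ and $d$.*

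When $p<d$ the kernel $K$ is locally integrable and distant centers dominate $S$. For a probability measure $\nu$ define
$$\Phi(\nu)=\int\frac{\pi(x)}{(K*\nu)(x)}\,dx,$$
so that $kF=\Phi(\mu_k)$.

**Theorem 2.** *Suppose that $p<d$ and (T1) or (T2) holds. Then $\Phi$ has a unique minimizer $\mu$, and $\mu_k\Rightarrow\mu$. For large $k$ all the centers lie in one compact subset of the interior of $\mathcal Z$. Let $U=K*\mu$ and $\sigma=\pi/U^2$.*

*(a) If $d-2<p<d$, then the restriction of $U$ to the support of $\mu$ is finite and continuous, and $g_k$ converges weakly to the probability measure proportional to*
$$\pi(c)\,U(c)^{-(p+d-2)/p}\,\mu(dc). \tag{3}$$
*The limit is unchanged if all the $V_i$ are multiplied by a fixed factor.*

*(b) If $p<d-2$, then $g_k$ converges in total variation to the density proportional to $\int\phi(x;c,V(c))\,W(c)\,\mu(dc)$, where*
$$W(c)=\int\frac{\sigma(x)\,dx}{|x-c|^{p+2}},\qquad V(c)=\frac1{W(c)}\int\frac{(x-c)(x-c)'}{|x-c|^{p+2}}\,\sigma(x)\,dx .$$

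The exponent in (3) has a simple reading. An isolated center at $c$ dominates $S$ out to the distance $r=(kU(c))^{-1/p}$. Inside this ball $w$ is of order $r^{p-2}$, so the center receives weight of order $\pi(c)r^{p+d-2}$.

The next result is not asymptotic.

**Theorem 3.** *Suppose that (T1) or (T2) holds and that $X\sim\pi$ has mean zero. Assume one of the following.*

*(a) $p\le d-2$ and $\pi$ is spherically symmetric.*

*(b) $p=2$, and $m$ coordinates of $X$ are independent standard normals, independent of the other coordinates, where $m\ge5+7\sqrt\kappa$ and $\kappa=\max_{|e|=1}E(e'X)^4$.*

*Then for every $k$ the only minimizer of (1) is $c_1=\dots=c_k=0$. The mixture $g_k$ is the normal density with mean zero and covariance matrix $E(|X|^{p-2}XX')/E|X|^{p-2}$.*

## 4 Discussion

The theorems show two sources of distortion. The first is the weight function, which favors poorly covered points when $p>2$. By Theorem 1 it flattens the target, which may suit an independence sampler.

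The second is the position of the centers when $p<d$. Under (T1), no choice of probabilities and covariance matrices can repair it. A component whose largest variance exceeds $\epsilon$ puts a fixed amount of mass outside a neighborhood of $\mathcal Z$. If the mixtures converged to $\pi$, such components would have vanishing total probability for each $\epsilon$. The limit would then be supported on a compact subset of the interior of $\mathcal Z$, which is a contradiction. Together with Theorem 1, this leaves $p=2$ with $d\le2$ as the only cases in which $g_k\Rightarrow\pi$ for all targets satisfying (T1).

The first example shows that adding components can spoil an exact fit.

**Example 1.** Let $\pi$ be standard normal and $p=2$, so that $g_1=\pi$. If $d\ge4$, then $g_k=\pi$ for every $k$ by Theorem 3. If $d=3$, Theorem 2 shows that $g_k$ converges to a distribution with compact support. Giordani and Kohn protect the tails of their proposal by adding a copy of the mixture with inflated variances, but this copy has the same limit. Outside a fixed ball, only their fixed defensive component retains any mass.

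They also report that, when most parameters are nearly normal, clustering often ends at a solution in which all of them are normal. They attribute this to local modes and respond by clustering only the skewed parameters. The second example shows that better optimization need not help.

**Example 2.** Let the first coordinate be an equal mixture of two normals with a common variance, standardized to have mean zero and variance one. Append 18 independent standard normal coordinates and take $p=2$. Then $\kappa=3$ and Theorem 3(b) applies. However well separated the two modes are, the global optimum is $g_k=\phi(\cdot\,;0,I)$ for every $k$. This supports removing the normal coordinates before clustering, although a screen based on skewness would miss this example.

## 5 Conclusion

With many components, the k-harmonic means mixture estimates a tempered, a compactly supported or a smoothed version of the target, depending on how $p$ compares with $d$ and $d-2$. Two cases are not completely resolved. When $p>d\ge2$ we determine the limit only up to a bounded factor. Removing that factor appears to require knowledge of the optimal local pattern of centers, as in the conjecture of Gersho (1979). When $p=d-2$ we obtain the limit of the centers for all targets, but the limit of the mixture only for spherically symmetric ones.

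## Appendix 1: Riesz potentials

In both appendices $C$ is a generic positive constant, $B(x,r)$ is a ball, $v$ is the volume of the unit ball, and $|Q|$ is the volume of a set $Q$.

Let $p<d$. We use the following classical facts (Landkof 1972, chapter I). The Fourier transform of $K$ is a positive multiple of $|\xi|^{p-d}$, and $K$ is superharmonic if $p\le d-2$. If $p>d-2$, put $\alpha=d-p$, $J(y)=C_0|y|^{-d-\alpha}$ and
$$Lf(x)=\mathrm{p.v.}\!\int\{f(x)-f(x+y)\}J(y)\,dy .$$
Then $LK(x)=0$ for $x\ne0$, and $C_0>0$ can be chosen so that $K*Lf=f$ for all $f\in C_c^\infty$. For such $f$ the definition gives $\int Lf=0$, $|Lf|\le CJ$, and $-Lf(x)/J(x)\to\int f$ as $|x|\to\infty$.

**Lemma 1.** *Let $\sigma\ge0$ be bounded and zero outside $\mathcal Z$, with $0<\int\sigma<\infty$. Then $H=K*\sigma$ is continuous and vanishes at infinity. Let $c$ maximize $H$.*

*(a) If $p>d-2$, then $\tau(c)=\int\{H(c)-H(c+y)\}J(y)\,dy$ is positive and finite. As $r\to0$, $\sigma(c+r\,\cdot)$ converges to the constant $\tau(c)$ in the sense of distributions.*

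*(b) The point $c$ is in the interior of $\mathcal Z$.*

**Proof.** The first assertion follows by approximating $K$ in $L^1+L^\infty$ by continuous functions of compact support.

(a) Positivity is clear. For finiteness we use the truncation by which Riesz potentials are usually inverted (Samko 2002). Let
$$\theta(x)=\int_{|y|>1}\{K(x)-K(x+y)\}J(y)\,dy .$$
This function is locally integrable. For $|x|>2$ it equals minus the principal value over $|y|<1$, which is $O(|x|^{-p-2})$. Hence $\theta\in L^1$. By scaling,
$$\int_{|y|>r}\{H(c)-H(c+y)\}J(y)\,dy=\int\sigma(c-rx)\theta(x)\,dx\le\|\sigma\|_\infty\|\theta\|_1,$$
so $\tau(c)<\infty$. For $f\in C_c^\infty$ and $f_r=r^{-d}f(\cdot/r)$, dominated convergence now gives
$$\int\sigma(c+y)f_r(y)\,dy=-\int\{H(c)-H(c+y)\}Lf_r(y)\,dy\ \to\ \tau(c)\int f .$$

(b) Otherwise $\sigma$ vanishes on an open half-space whose boundary contains $c$. If $p>d-2$ this contradicts (a). If $p\le d-2$, then $H$ is differentiable, and $\nabla H(c)=p\int\sigma(x)(x-c)|x-c|^{-p-2}dx$ has a nonzero component normal to that boundary. ∎

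**Lemma 2.** *Let $d-2<p<d$. For $s>0$ put $\psi_s=1/s-1/(s+K)$ and $\chi_s=L\psi_s$. Then $\chi_s(y)=s^{d/p-2}\chi_1(s^{1/p}y)$, and*

*(a) $\chi_s(y)>\chi_t(y)>0$ for $s<t$ and $y\ne0$;*

*(b) $\int\chi_s=s^{-2}$;*

*(c) $|y|^d\chi_1(y)$ is bounded and tends to zero at infinity.*

**Proof.** We have $\psi_s(y)=s^{-1}(1+s|y|^p)^{-1}$, which gives the scaling. Because $p\ge2$, this function has bounded second derivatives, so $\chi_s$ is bounded.

(a) Both $\psi_t$ and $\psi_s-\psi_t$ have the form $f\circ K$ with $f$ strictly concave. The tangent line inequality gives $L(f\circ K)(y)>f'(K(y))LK(y)=0$.

(b) Note that $s^2\psi_s\uparrow K$ as $s\to\infty$. For radially decreasing $f\in C_c^\infty$ with $f(0)=1$,
$$\int\chi_1(y)f(s^{-1/p}y)\,dy=\int s^2\psi_s\,Lf\ \to\ \int K\,Lf=1 .$$
Monotone convergence gives $\int\chi_1=1$.

(c) With $s=|y|^p$ and $e=y/|y|$, we have $|y|^d\chi_1(y)=L(s^2\psi_s)(e)$. This tends to $LK(e)=0$, because $s^2\psi_s\uparrow K$ everywhere and the convergence is in $C^2$ near $e$. ∎

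## Appendix 2: Proofs

**Lemma 3.** *(a) A minimizer of (1) exists, and its centers lie in $\mathcal Z$.*

*(b) $w\le S^{2/p-1}$.*

*(c) If $F/W\to0$, then $g_k$, $\sum_i(W_i/W)\delta_{c_i}$ and $\pi w/W$ have the same weak limits along every subsequence. This remains true if the $V_i$ are multiplied by a fixed factor.*

**Proof.** (a) Allow centers at infinity, with $K_i=0$. By Fatou's lemma $F$ attains its minimum on this compact space. Moving a center from infinity to a finite point lowers $F$, and so does projecting an exterior center onto $\mathcal Z$.

(b) Use $\sum_iK_i^{1+2/p}\le S^{1+2/p}$.

(c) We have $\sum_iW_i\operatorname{tr}V_i=F$. Draw $i$ with probability $W_i/W$, and then draw $x$ from either $\phi(\cdot\,;c_i,V_i)$ or $\pi m_iw/W_i$. In both cases $E|x-c_i|^2=F/W$. ∎

### The case $p>d$

Put $q=p/d$, and let $\rho$ be the density proportional to $\pi^{1/(1+q)}$. For any $n$ centers and any cube $Q$, write $h=(|Q|/n)^{1/d}$. For all $R>0$,
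$$\int\sum_{j=1}^nK_j\,1\{|x-c_j|>Rh\}\,dx= CR^{d-p}h^{-p}|Q| . \tag{4}$$
The points within $Rh$ of a center occupy volume at most $vR^d|Q|$. Taking $R$ small and using Markov's inequality shows that
$$\sum_{j=1}^nK_j\le Ch^{-p}\quad\text{on nine tenths of }Q. \tag{5}$$
The constants in (4) and (5) depend only on $p$ and $d$.

Let $e_n$ be the infimum of $\int_{[0,1]^d}1/S$ over $n$ centers, and let $C_*=\inf_nn^qe_n$, which is positive by (5). The next proof follows the subdivision argument for Zador's theorem (Graf and Luschgy 2000).

**Lemma 4.** *Under (T1), $\mu_k\Rightarrow\rho$, and the measures $\lambda_k=k^qS^{-1}dx$ on $\mathcal Z$ converge weakly to $C_*\rho^{-q}dx$.*

**Proof.** The sequence $e_n$ decreases, and subdivision gives $e_{m^dn}\le m^{-p}e_n$. Hence $n^qe_n\to C_*$. Cover $\mathcal Z$ by small equal cubes, and allocate centers to them in proportion to the maximum of $\pi^{1/(1+q)}$ on each. Refining the cover gives
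$$\limsup k^qF\le C_*\int\pi\rho^{-q}. \tag{6}$$

Take a subsequence along which $\lambda_k\Rightarrow\lambda$ and $\mu_k\Rightarrow\nu$. Let $Q\subset\mathcal Z$ be a closed cube and $Q'$ a smaller concentric cube. On $Q'$ the centers outside $Q$ contribute $O(k)$ to $S$, whereas a regular grid of about $\epsilon k$ points in $Q$ contributes at least a multiple of $k^q$. For large $k$, replacing the outside centers by this grid therefore increases $S$ on $Q'$. Thus
$$\lambda(Q)\ge C_*|Q'|^{1+q}(\nu(Q)+\epsilon)^{-q}.$$
Let $\epsilon\to0$ and $Q'\uparrow Q$, and differentiate. This gives $\lambda\ge C_*\rho_0^{-q}dx$, where $\rho_0$ is the density of the absolutely continuous part of $\nu$.

Since $\int\rho_0\le1$, Hölder's inequality gives $\int\pi\rho_0^{-q}\ge\int\pi\rho^{-q}$, with equality only if $\rho_0=\rho$. As $\int\pi\,d\lambda=\lim k^qF$, comparison with (6) identifies both $\nu$ and $\lambda$. ∎

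The next lemma is an integral counterpart of the polarization theorem of Hardin, Kendall and Saff (2013). Its use of Jensen's inequality is the standard argument for energies on a circle.

**Lemma 5.** *Let $d=1$, and let $(c_i)_{i\in\mathbb Z}$ be any nondecreasing sequence with $c_{i+n}=c_i+n$. Put $S=\sum_{i\in\mathbb Z}K_i$ and $S_0(x)=\sum_{j\in\mathbb Z}K(x-j)$. Then*
$$\frac1n\int_0^n\frac1S\ \ge\ \int_0^1\frac1{S_0}.$$
*If the difference tends to zero along a sequence of configurations, then all but $o(n)$ of the gaps in a period are $1+o(1)$.*

**Proof.** Fix $0<r<1/2$. Let $\tilde c$ be the least squares projection of $c$ onto the sequences with the same periodicity and all gaps at least $2r$. The Lagrange conditions are $\tilde c_i-c_i=\ell_{i-1}-\ell_i$, where $\ell_i\ge0$ is periodic and vanishes unless $\tilde c_{i+1}-\tilde c_i=2r$.

The zeros of $\ell$ split the indices into finite blocks. Within a block the initial partial sums of $\tilde c_i-c_i$ are nonpositive and the total is zero, so $\tilde c$ majorizes $c$. Let $E_r$ be the set of points farther than $r$ from every $\tilde c_i$. For $x\in E_r$, the function $K(x-\cdot)$ is convex on the interval spanned by each block of $\tilde c$. Karamata's inequality gives $S(x)\le\sum_iK(x-\tilde c_i)$.

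Writing $K^r(t)=\int_{t-r}^{t+r}K$ and using periodicity, we obtain
$$\frac1n\int_{E_r\cap[0,n]}S\ \le\ \int_{|y|>r}K-\frac2n\sum_{m\ge1}\sum_{i=1}^nK^r(\tilde c_{i+m}-\tilde c_i).$$
Equality holds for the integer lattice. The function $K^r$ is strictly convex on $[2r,\infty)$, and $\tilde c_{i+m}-\tilde c_i$ has mean $m$ over a period.

Let $s$ and $s_0$ be the quantile functions of $S$ and $S_0$ at a uniform point of a period. The set $E_r$ occupies a fraction $1-2r$ of a period, and for the lattice it is a sublevel set of $S_0$. Applying Jensen's inequality for each $m\ge2$ gives, with $t=1-2r$,
$$M(t):=\int_0^t(s_0-s)\ \ge\ \frac2n\sum_{i=1}^n\{K^r(\tilde c_{i+1}-\tilde c_i)-K^r(1)\}\ \ge\ 0. \tag{7}$$
Now $1/s-1/s_0\ge(s_0-s)/s_0^2$. Integrate by parts on $(0,t)$, drop the nonnegative boundary term and let $t\to1$. This gives
$$\int_0^1\Big(\frac1s-\frac1{s_0}\Big)\ \ge\ \int_0^1M\,d(-s_0^{-2})\ \ge\ 0 .$$

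If the left side tends to zero, then so does $M(1-2r)$ for suitable $r\in[1/8,1/4]$, because $s_0$ is strictly increasing. By (7) and strict convexity, all but $o(n)$ gaps of $\tilde c$ are $1+o(1)$. Finally, $\tilde c_i=c_i$ whenever both adjacent gaps exceed $2r$. ∎

**Proof of Theorem 1 when $p>d$.** By Lemmas 3(b) and 4, $k^{(p-2)/d}w$ is bounded in $L^{p/(p-2)}(\mathcal Z)$, read as $L^\infty$ if $p=2$. It is therefore uniformly integrable. Let $\omega$ be a weak $L^1$ limit along a subsequence.

Let $Q\subset\mathcal Z$ be a small cube containing $n$ centers, and let $h=(|Q|/n)^{1/d}$. By Lemma 4, for large $k$ the average of $1/S$ over $Q$ is at most $2C_*h^p$. By Lemma 3(b) and Jensen's inequality, the average of $w$ is at most $Ch^{p-2}$.

For a lower bound, note that $S\ge h^{-p}/(20C_*)$ on nine tenths of $Q$. The outside centers contribute $o(h^{-p})$ away from $\partial Q$. By (4) and (5) there are $R$ and $C$, depending only on $p$ and $d$, such that on half of $Q$ we have $S\le Ch^{-p}$ and the centers within distance $Rh$ contribute at least $S/2$. At such points
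$$w\ge\frac1{2(Rh)^2S}\ge\frac{h^{p-2}}{2CR^2}.$$
Shrinking $Q$ shows that $\omega\rho^{(p-2)/d}$ lies between two positive constants depending only on $p$ and $d$. Now $\pi\rho^{-(p-2)/d}\propto\pi^\star$ and $F/W=O(k^{-2/d})$, so part (b) follows from Lemma 3(c).

Let $d=1$, and let $x_0$ be an interior Lebesgue point of $\omega$. Take an interval $Q$ centered at $x_0$, and a concentric interval $Q'$ with $|Q\setminus Q'|=\epsilon^{p+1}|Q|$. Add a regular grid of about $\epsilon n$ points to the centers in $Q$, and repeat the result periodically. For large $k$ the resulting sum $S^\sharp$ satisfies $S^\sharp\ge S$ on $Q'$, as in Lemma 4. Also $1/S^\sharp\le C(h/\epsilon)^p$ everywhere.

Let $|Q|$ and $\epsilon$ tend to zero sufficiently slowly along the subsequence, and measure length in units of $h$. The average of $1/S^\sharp$ is then at most $C_*+o(1)$. Equally spaced centers show that $C_*\le\int_0^11/S_0$. By Lemma 5, all but $o(n)$ gaps between the original centers in $Q$ are $1+o(1)$.

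For fixed $R$, therefore, all but a vanishing fraction of $Q$ lies in such a gap with $R$ more on each side. By (4), the contributions of the more distant centers to the two sums defining $w$ are small in measure when $R$ is large. By uniform integrability, the average of $w$ over $Q$ converges to its average $\bar w$ for the integer lattice. In the original units, $\omega(x_0)=\bar w\rho(x_0)^{2-p}$. This proves (a) for $d=1$. ∎

### The case $p=d$

Now $d\ge2$. Let $\rho$ be the density proportional to $\sqrt\pi$, and put $\beta=vk\log k$. On $\mathcal Z$ define
$$u_j=\frac{K_j}{\beta\rho},\qquad s=\sum_ju_j,\qquad\bar s=\sum_j\min(u_j,2),\qquad\Delta=\frac1s-2+\bar s .$$
Then $\Delta\ge0$, and $\Delta=(s-1)^2/s$ when all $u_j\le2$. We split off the leading part of the objective, in the spirit of Sandier and Serfaty (2015). For any configuration,
$$\beta^2\int_{\mathcal Z}\frac{\rho^2}S=2\beta+\beta\int_{\mathcal Z}\rho\Delta-\sum_j\{v\log\beta+t_k(c_j)\}, \tag{8}$$
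where
$$t_k(c)=\int_{\mathcal Z}\min\{K(x-c),2\beta\rho(x)\}\,dx-v\log\beta .$$
The left side of (8) is a constant multiple of $F$.

Let $\delta(x)$ be the distance to $\partial\mathcal Z$. For $br^d\ge1$ we have $\int_{|y|<r}\min(K,b)=v\{1+\log(br^d)\}$. It follows that $t_k$ converges locally uniformly in the interior of $\mathcal Z$ to a continuous function $t$, and that
$$-C(1+|\log\delta|)\le t_k\le C. \tag{9}$$
Finally, let $D(u)=(1+u)^{-1}-1+\min(u,2)$, so that $0\le D(u)\le2\min(1,u^2)$. Put $A=\int_{\mathbb R^d}D(K(y))\,dy$.

**Lemma 6.** *Under (T1), $\mu_k\Rightarrow\rho$ and $\beta\int\rho\Delta\le k(A+o(1))$.*

**Proof.** We first construct a competing configuration. Take a grid of cubes of side $h=k^{-1/(2d)}$. Divide each cube $Q\subset\mathcal Z$ into $\lfloor h(k\min_Q\rho)^{1/d}\rfloor^d$ equal cubic cells, and put a center in the middle of each cell. The cell containing $x$ has volume $(1+O(h))/(k\rho(x))$. The number of centers is at most $k$ and at least $k-O(hk)$.

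On the strip $\delta<2\sqrt d\,h$ we have $S\ge k/C$ and $\bar s\le C$. The strip therefore contributes $O(hk\log^2k)=o(k)$ to $\beta\int\rho\Delta$.

Let $x$ be in cell $i$ and outside the strip. The union $\mathcal Z'$ of the cells contains $B(x,\delta(x)/2)$. Comparison of the sum with an integral gives
$$\sum_{j\ne i}K_j(x)=k\int_{\mathcal Z'\setminus B(x,k^{-1/d})}K(x-y)\rho(y)\,dy+O(k).$$
Thus $s=u_i+1+e$, where $|e|\le C(1+|\log\delta|)/\log k$ and $1/3\le1+e\le2$. The other $u_j$ are less than 2, so
$$\Delta-D(u_i)=e\Big\{1-\frac1{(1+u_i)(1+e+u_i)}\Big\}=O\big(e^2+|e|\min(u_i,1)\big).$$
Here $\beta\int e^2=o(k)$. Summed over the cells, $\beta\int\min(u_i,1)^2=O(k)$. By rescaling, $\beta\int\rho D(u_i)$ over a cell tends to $A$ uniformly in $i$. The Cauchy-Schwarz inequality now gives $\beta\int\rho\Delta\le k(A+o(1))$ for the competitor. By (9) and dominated convergence, the competitor also has $k^{-1}\sum_jt_k(c_j)\to\int t\rho$.

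The optimal $F$ is no larger than that of the competitor. The missing centers change (8) by $O(hk\log\beta)=o(k)$. Hence the optimal configuration satisfies
$$\frac\beta k\int\rho\Delta\ \le\ A+\int t_k\,d\mu_k-\int t\rho+o(1). \tag{10}$$

By (9), $\Delta\to0$ in $L^1$. The set where some $u_j>2$ has volume $O(k/\beta)$, and $\bar s\le2+\Delta$, so $\bar s\to1$ in $L^1$. But $\rho\bar s$ is the average over $j$ of the functions $\min(K_j,2\beta\rho)/(v\log k)$ on $\mathcal Z$. Each has mass at most $1+o(1)$, of which only $o(1)$ lies beyond any fixed distance from $c_j$. Every limit point of $\mu_k$ therefore dominates $\rho$, and so equals $\rho$.

Now (9) gives $\limsup\int t_k\,d\mu_k\le\int t\rho$, and the result follows from (10). ∎

For the rest of this case, dilate space by $\beta^{1/d}$, transporting the functions $\rho,u_j,s,\Delta$ without changing their values. Then $u_j(x)=|x-c_j|^{-d}/\rho(x)$ and
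$$\int\rho\Delta\le k(A+o(1)). \tag{11}$$
On balls of bounded radius, $\rho$ is constant up to a factor $1+o(1)$. By Lemma 6 only $o(k)$ centers are within $\beta^{1/(2d)}$ of the boundary. Call the others *interior* centers.

**Lemma 7.** *(a) $\int_{\{s<1/2\}}\Delta=o(k)$.*

*(b) Uniformly over a set of $k-o(k)$ indices $i$, $(s-u_i)(c_i+\cdot)\to1$ in measure on bounded sets.*

**Proof.** Fix $0<\epsilon<1/4$ and $R>0$, and let $b=\sum_j\min(u_j,\epsilon)$. Call an interior center *good* if $b\ge1-\epsilon$ throughout $B(c_i,R)$, and *bad* otherwise.

*Step 1. There are $o(k)$ bad centers.* Choose $0<\zeta\le1/5$ with $(1-\zeta)^{-d}(1-\epsilon)<1-3\epsilon/4$. Given a bad center, take $x$ within $R$ of it with $b(x)<1-\epsilon$. Let $n(r)$ count the centers in $B(x,r)$. With $r_1=\max\{2,R/\zeta,(\epsilon\min\rho)^{-1/d}\}$,
$$d\int_{r_1}^\infty n(r)r^{-d-1}dr\ \le\ \rho(x)b(x)\ \le\ \max\rho .$$
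Fix $\eta>0$. Because $\int^\infty dr/(r\log r)$ diverges, there is $r\in[r_1,r_2]$ with $n(r)\le\eta r^d/\log r$, where $r_2$ does not depend on $x$ or $k$.

On $B(x,\zeta r)$, the centers outside $B(x,r)$ contribute at most $1-2\epsilon/3$ to $s$ when $k$ is large. The contribution of the inside centers to $\bar s$ has integral at most $Cn(r)\log r\le C\eta r^d$ over this ball. For small $\eta$ it follows that $s\le1-\epsilon/3$, and hence $\Delta\ge\epsilon^2/9$, on half of the ball. Therefore
$$n(r)\le C_\epsilon\,\eta\int_{B(x,\zeta r)}\rho\Delta,$$
with $C_\epsilon$ independent of $\eta$.

The balls $B(x,\zeta r)$ cover the bad centers. By Vitali's covering lemma there is a disjoint subfamily for which the balls $B(x,r)$ still cover them. By (11) there are at most $C_\epsilon\eta(A+o(1))k$ bad centers, and $\eta$ is arbitrary.

*Step 2. Each good center uses almost $A$ of the total in (11).* Let $\Omega$ be the union of the balls $B(c_i,R)$ about good centers. For $x\in\Omega$, let $I$ index the good centers within $R$ of $x$. Put
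$$u=\sum_{j\in I}u_j,\qquad b'=\sum_{j\notin I}\min(u_j,2)\ \ge\ 1-2\epsilon|I| .$$
Then
$$\Delta-\sum_{j\in I}\Big\{\min(u_j,2)-\frac{u_j}s\Big\}=\frac{1+u}s-2+b' .$$
The right side is nonnegative if $u_j>2$ for some $j\notin I$. Otherwise $s=u+b'$ and it equals $(b'-1)(1-1/s)$. In both cases it is at least $-2\epsilon|I|$.

Each term in braces equals $D(u_j)+\xi_j$, where $\xi_j=u_j\{(1+u_j)^{-1}-s^{-1}\}$. Since $s-u_j\ge1-2\epsilon$, we have $\xi_j\ge-2\epsilon$, and so $\xi_j\ge|\xi_j|-4\epsilon$. By (11),
$$k(A+o(1))\ \ge\ \int_{\mathcal Z\setminus\Omega}\rho\Delta+\sum_{i\text{ good}}\int_{B(c_i,R)}\rho\,\{D(u_i)+|\xi_i|-6\epsilon\}.$$

Let $R\to\infty$ and $\epsilon R^d\to0$ so slowly that there are still $k-o(k)$ good centers. The terms in $D$ then sum to $k(A-o(1))$. Hence both $\int_{\mathcal Z\setminus\Omega}\Delta$ and $\sum_{i\text{ good}}\int_{B(c_i,R)}|\xi_i|$ are $o(k)$. The first bound gives (a), because $s\ge1-\epsilon$ on $\Omega$. The second gives (b) by Markov's inequality. ∎

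**Proof of Theorem 1 when $p=d$.** In the dilated variables, $W_i$ is a fixed constant times
$$\beta^{2/d-2}\int\rho^{1+2/d}\,\frac{u_i^{1+2/d}}{s^2}. \tag{12}$$
On $\{s<1/2\}$ we have $\sum_iu_i^{1+2/d}/s^2\le1/s\le4\Delta$. By Lemma 7(a), this set contributes $o(k)$ to the sum of the integrals in (12).

Elsewhere $s\ge(1+u_i)/3$, so the integrand is at most $C\min(1,|x-c_i|^{-d-2})$. The exceptional indices in Lemma 7(b) therefore also contribute $o(k)$. For the other indices, dominated convergence shows that the integral over $\{s\ge1/2\}$ is
$$\rho(c_i)^{2/d}\int\frac{K^{1+2/d}}{(1+K)^2}+o(1).$$

By Lemma 6, in the original variables $\sum_i(W_i/W)\delta_{c_i}$ converges to the density proportional to $\rho^{1+2/d}$, which is $\pi^\star$. Moreover $W$ is of order $k\beta^{2/d-2}$, and $F=O(1/\beta)$ because $1/s\le2+\Delta$. Thus $F/W\to0$ and Lemma 3(c) applies. ∎

### The case $p<d$

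Let $U_i=(S-K_i)/k$ and $\sigma_i=\pi/U_i^2$. Up to the factor $k^2$, the gain from restoring the $i$th center at $z$ is
$$G_i(z)=k^2\int\pi\Big\{\frac1{kU_i}-\frac1{kU_i+K(x-z)}\Big\}dx=\int\frac{\sigma_i(x)K(x-z)}{1+K(x-z)/(kU_i(x))}\,dx .$$
By optimality, $c_i$ maximizes $G_i$.

**Lemma 8.** *Under (T1) or (T2), $\Phi$ has a unique minimizer $\mu$, and $\mu_k\Rightarrow\mu$. Let $U=K*\mu$, $\sigma=\pi/U^2$ and $H=K*\sigma$, and let $\Gamma$ be the set where $H$ is largest. Uniformly in $i$,*

*(a) for large $k$, $U_i\ge(1+|x|)^{-p}/C$, and so $\sigma_i\le\bar\sigma:=C^2(1+|x|)^{2p}\pi$;*

*(b) $G_i\to H$ uniformly on $\mathbb R^d$;*

*(c) $\operatorname{dist}(c_i,\Gamma)\to0$.*

**Proof.** Take a subsequence along which $\mu_k$ has a vague limit $\mu$, and define $U,\sigma,H,\Gamma$ from this limit. Approximating $K$ as in Lemma 1 shows that $K*\mu_k$ and $U_i$ converge to $U$ in $L^1_{\rm loc}$, uniformly in $i$.

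Since $\Phi(\mu_k)\le\Phi(\delta_0)<\infty$, Fatou's lemma gives $\mu\ne0$. A fixed ball therefore contains a fixed fraction of the centers. This gives (a), and hence $\sigma_i\to\sigma$ in $L^1$.

The region $|x-z|<\delta$ contributes $O(\delta^{d-p})$ to $G_i(z)$ and to $H(z)$. The contributions from its complement differ by at most
$$\delta^{-p}\int\Big\{|\sigma_i-\sigma|+\bar\sigma\min\Big(1,\frac{\delta^{-p}}{kU_i}\Big)\Big\}\ \to\ 0 .$$
This proves (b), and (c) follows because $c_i$ maximizes $G_i$.

Thus $\mu$ is a probability measure on the compact set $\Gamma$, and $\max H=\int H\,d\mu=\Phi(\mu)$. We conclude with the usual convexity argument for optimizing over a mixing distribution (Lindsay 1983). Since $1/a\ge2/b-a/b^2$, every probability measure $\nu$ satisfies
$$\Phi(\nu)\ \ge\ 2\Phi(\mu)-\int H\,d\nu\ \ge\ \Phi(\mu). \tag{13}$$

If equality holds, then $\nu$ is supported on $\Gamma$ and $K*\nu=U$ almost everywhere on $\mathcal Z$. By Lemma 1(b), a sufficiently fine mollification $f$ of $\nu-\mu$ then satisfies $K*f=0$ on the support of $f$. So $\int f\,(K*f)=0$. The Fourier transform of $K$ is positive, which gives $f=0$ and $\nu=\mu$. The minimizer is unique, and all the statements hold along the full sequence. ∎

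**Lemma 9.** *Let $d-2<p<d$. The restriction of $U$ to $\Gamma$ is finite and continuous. If $c_i\to c$ along a subsequence, where $i$ may depend on $k$, then $U_i(c_i+k^{-1/p}y)\to U(c)$ in measure on bounded sets of $y$.*

**Proof.** Let $c\in\Gamma$. The function $U$ is lower semicontinuous. If $U(c)<\infty$, its averages over $B(c,r)$ tend to $U(c)$, because the corresponding averages of $K(\cdot-z)$ are at most $CK(c-z)$. Whether or not $U(c)$ is finite, it follows that $U(c+r\,\cdot)\to U(c)$ locally in measure. Since $\sigma$ is bounded, Lemma 1 gives
$$\pi(c)/U(c)^2=\tau(c)>0 .$$
So $U(c)$ is finite. By Fatou's lemma $\tau$ is lower semicontinuous on $\Gamma$. Hence $U$ is also upper semicontinuous there.

Now let $c_i\to c$. Since $c_i$ maximizes $G_i$, the integrand defining $LG_i(c_i)$ is nonnegative. Fatou's lemma and Lemma 8(b) give
$$\liminf LG_i(c_i)\ \ge\ \tau(c)=\pi(c)/U(c)^2. \tag{14}$$
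On the other hand, $G_i(z)=k^2\int\pi(x)\psi_{kU_i(x)}(x-z)\,dx$, so
$$LG_i(c_i)=k^2\int\pi(x)\,\chi_{kU_i(x)}(x-c_i)\,dx .$$
To justify the interchange, write $L$ with symmetric second differences. For $\psi_s$ their absolute integral against $J$ is at most $Cs^{d/p-2}\le C(1+1/s)$, and $\int\pi/U_i<\infty$.

With the factor $k^2$ included, the integrand equals $\sigma_i(x)|x-c_i|^{-d}\,|z|^d\chi_1(z)$ at $z=(kU_i(x))^{1/p}(x-c_i)$. By Lemmas 2(c) and 8(a), the region $|x-c_i|>\delta$ contributes $o(1)$ for each $\delta>0$.

Fix $0<b<U(c)$ and $\eta>0$. Truncating $K$ and using $\mu_k\Rightarrow\mu$, we find $\delta$ such that, for large $k$, $U_i\ge b$ and $\pi\le(1+\eta)\pi(c)$ on $B(c_i,\delta)$. Substitute $x=c_i+k^{-1/p}y$. By Lemma 2, for every $R$,
$$LG_i(c_i)\le(1+\eta)\pi(c)\Big[\frac1{b^2}-\int_{|y|<R}\{\chi_b(y)-\chi_{U_i(x)}(y)\}\,dy\Big]+o(1).$$
The last integrand is nonnegative. Where $U_i(x)\ge U(c)+\epsilon$, it is at least $\chi_{U(c)}(y)-\chi_{U(c)+\epsilon}(y)$, which is positive for $y\neq0$.

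Compare with (14), and let $\eta\to0$ and $b\uparrow U(c)$. The set of $|y|<R$ with $U_i(x)\ge U(c)+\epsilon$ must have volume tending to zero. Together with the bound $U_i\ge b$, this proves the lemma. ∎

**Proof of Theorem 2.** The opening statements follow from Lemmas 8 and 1(b).

(a) With $x=c_i+k^{-1/p}y$,
$$k^{(p+d-2)/p}\,W_i=\int\frac{\pi(x)\,|y|^{-p-2}}{\{U_i(x)+|y|^{-p}\}^2}\,dy .$$
By Lemma 8(a) the integrand is at most $C\min(|y|^{p-2},|y|^{-p-2})$, which is integrable because $p>d-2$. If $c_i\to c\in\Gamma$, Lemma 9 shows that the integral converges to
$$\pi(c)\,U(c)^{-(p+d-2)/p}\int\frac{|y|^{-p-2}}{(1+|y|^{-p})^2}\,dy .$$
This is a continuous function of $c\in\Gamma$, and every sequence of centers has a subsequence converging to a point of $\Gamma$. As $\mu_k\Rightarrow\mu$, the measure $\sum_i(W_i/W)\delta_{c_i}$ converges to the normalization of (3). Also $F/W=O(k^{-1+(d-2)/p})\to0$, so Lemma 3(c) applies.

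(b) As in Lemma 8, $\pi/(K*\mu_k)^2$ is uniformly bounded and converges to $\sigma$ in $L^1$. Now $|y|^{-p-2}$ is locally integrable. Hence $k^2W_i-W(c_i)\to0$ and $V_i-V(c_i)\to0$ uniformly in $i$. The functions $W(\cdot)$ and $V(\cdot)$ are continuous, with $W(\cdot)$ positive and $V(\cdot)$ positive definite. So $g_k$ converges pointwise to the stated density, and Scheffé's lemma completes the proof. ∎

**Proof of Theorem 3.** The first inequality in (13) also holds with $\delta_0$ in place of $\mu$, and with
$$H_0(c)=E\big(|X|^{2p}|X-c|^{-p}\big)$$
in place of $H$. Since $H_0(0)=\Phi(\delta_0)$, it suffices to prove that $H_0(c)<H_0(0)$ for $c\ne0$. The covariance matrix then follows from $m_iw=|x|^{p-2}/k^2$.

(a) By symmetry, $H_0(c)$ equals the average of $H_0$ over the sphere of radius $|c|$. By superharmonicity, the average of $K(x-\cdot)$ over this sphere is at most $K(x)$. The inequality is strict for $x$ near zero, where $\pi>0$. This averaging is the device used for polarization by Erdélyi and Saff (2013) and by Hardin, Petrache and Saff (2019, Proposition 2.2).

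(b) Write $c=te$ with $|e|=1$, and put $y=e'X$ and $R^2=|X|^2-y^2$. Expanding $|X|^2=|X-c|^2+2ty-t^2$ gives
$$H_0(c)-H_0(0)=t^2Ef,\qquad f=\frac{(2y-t)^2}{(y-t)^2+R^2}-1 .$$
The span of the normal coordinates contains an $(m-1)$-dimensional subspace orthogonal to $e$. The projection of $X$ onto it is independent of $y$ and has length at most $R$. As $f$ decreases in $R$, we may assume that $R^2$ is chi-squared with $m-1$ degrees of freedom and independent of $y$.

Put $Q=t^2+R^2$, $M=2ty-y^2$ and $N=3y^2-2ty-R^2$. Then $f=N/(Q-M)$, so
$$Qf=N+NM/Q+fM^2/Q .$$
The Cauchy-Schwarz inequality gives $f\le y^2/R^2$ and $f\le4Q/R^2$. With $M^2\le8t^2y^2+2y^4$, these imply $fM^2/Q\le16y^4/R^2$. Also $(3y^2-2ty)M\le y^4$, because the two factors sum to $2y^2$. Therefore
$$Qf\le-R^2-2t(1+R^2/Q)\,y+4y^2+17y^4/R^2 .$$
Using $Ey=0$, $Ey^2\le\sqrt\kappa$ and $Ey^4\le\kappa$, we obtain
$$E(f\mid R)\le-\frac{R^2}{t^2+R^2}\Big(1-\frac{4\sqrt\kappa}{R^2}-\frac{17\kappa}{R^4}\Big).$$
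The fraction and the bracket both increase with $R$, so their covariance is nonnegative. Finally, $ER^{-2}=1/(m-3)$ and $ER^{-4}=1/\{(m-3)(m-5)\}$. The bracket thus has mean at least $1-4/7-17/49>0$, and $Ef<0$. ∎
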